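# Quantum Channel Simulation above the Critical Rate: the Rényi Converse Is Not Always Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao determined the error exponent of entanglement-assisted quantum channel simulation, in purified distance, up to a critical communication rate. For classical and classical-quantum channels their converse bound remains tight beyond this rate, and the same has been conjectured for all quantum channels. We disprove the conjecture. We construct explicit finite-dimensional channels whose sandwiched Rényi information takes a single value $I$ at all orders $\alpha\geq1$, so that the conjectured exponent is infinite at every rate $r>I$. On an interval of rates above $I$, we prove that the exponent lies between $\frac12(r-I)$ and $C(r-I)$, where $C$ can be brought arbitrarily close to $1$ by the choice of the channel. The converse holds for all one-way protocols with arbitrary shared entanglement. Consequently, exact simulation of many copies of these channels needs a strictly higher rate with entanglement than with non-signalling correlations, and the error exponent is not determined by a channel's Rényi information of orders $\alpha\geq1$. The conjecture also fails on a neighbourhood of each example, and hence for some channels with positive definite Choi operator.

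**Index Terms:** quantum channel simulation, error exponent, critical rate, zero-error simulation, non-signalling correlations

## I. Introduction

The Quantum Reverse Shannon Theorem [1], [2] gives the classical communication cost of a quantum channel $\mathcal N$ when entanglement is free. At any rate $r$ above the mutual information $I(\mathcal N)$, many copies of $\mathcal N$ can be simulated with vanishing error. The reliability function $E^{\rm sim}(\mathcal N,r)$ is the best exponential speed at which this error can vanish.

Measuring the error by purified distance, Li and Yao [3] proved that

$$
E_l(\mathcal N,r):=\frac12\max_{0\le s\le1}s\big(r-I_{1+s}(\mathcal N)\big)\ \le\ E^{\rm sim}(\mathcal N,r)\ \le\ \frac12\sup_{s\ge0}s\big(r-I_{1+s}(\mathcal N)\big)=:E_u(\mathcal N,r), \tag{1}
$$

where $I_\alpha(\mathcal N)$ is the sandwiched Rényi information. The bounds agree up to the rate $R_{\rm critical}=\frac{\rm d}{{\rm d}s}sI_{1+s}(\mathcal N)|_{s=1}$. They left higher rates as an open problem.

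Later work suggested that the gap in (1) is a weakness of the achievability proof. No critical rate appears in the simulation of classical channels [4], [5]. Oufkir, Yao and Berta [6] showed that $E_u$ is the exponent of classical-quantum channels, using rejection sampling to turn non-signalling protocols into entanglement-assisted ones [7]. They conjectured that a critical rate is not needed for general quantum channels either, so that $E_u$ would be tight at high rates too. Entanglement is indeed as powerful as non-signalling correlations in the neighbouring regimes. For every quantum channel, the two resources give the same strong converse exponent [8] and the same second-order cost in purified distance [9]. For classical channels they also give the same asymptotic cost of exact simulation [10].

In this paper we show that the conjecture is false. Our channels perform controlled state preparation. Alice receives a classical description of unit vectors $\varphi_1,\dots,\varphi_L\in\mathbb C^m$ and an unknown state $\sum_a\psi_a|a\rangle$, and Bob must obtain $\sum_a\psi_a|a\rangle|\varphi_a\rangle$. The Rényi information equals $I=\log(L^2m)$ at all orders $\alpha\ge1$, so $E_u$ is infinite for $r>I$. For large $L$, we prove that the true exponent grows only linearly on an interval above $I$. For suitable $L$ and $m$, it exceeds $E_l$ on this interval by at most a factor arbitrarily close to two. We do not determine its exact value there. The same converse separates the asymptotic cost of exact simulation with entanglement from the non-signalling cost of Duan and Winter [11].

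The proof starts from an idea in remote state preparation [12], [13]. If an exact protocol is oblivious, meaning that Bob's residual system is independent of the description, then linearity forces it to cost as much as teleportation. General protocols are not oblivious, and rejection sampling relies on this freedom. Our main technical step bounds the effect of such dependence for any blocklength, any quantum residual system and any decoder. It combines a rank estimate with a norm estimate, in the spirit of approximate-rank bounds in communication complexity [14], by means of a Schatten quasi-norm of order below one.

Section II fixes the notation and defines the problem. Section III introduces the channels and a linear map that extrapolates them to an identity channel. Section IV states the main results. Section V proves the quasi-norm estimate, and Section VI derives the converse bounds from it. Section VII concludes.

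## II. Notation and Definitions

### A. Basic Notation

All Hilbert spaces are finite-dimensional, and $\log$ has base 2. We write $\pi_X$ for the maximally mixed state of $X$, $\varphi$ for $|\varphi\rangle\langle\varphi|$, and $[n]$ for $\{1,\dots,n\}$. Identity factors are often omitted, and negative powers are taken on the support. The Choi operator of a channel is $J_{\mathcal N}=\sum_{a,a'}|a\rangle\langle a'|\otimes\mathcal N(|a\rangle\langle a'|)$.

The purified distance is $P(\rho,\sigma)=\sqrt{1-\|\sqrt\rho\sqrt\sigma\|_1^2}$. It is at least $\frac12\|\rho-\sigma\|_1$. For channels, $P(\mathcal M,\mathcal N)=\max_{\varphi_{RA}}P(\mathcal M(\varphi_{RA}),\mathcal N(\varphi_{RA}))$.

For $p>0$ let $\|X\|_p=(\operatorname{Tr}|X|^p)^{1/p}$. We use two standard facts [15, Sec. IV.2]. Hölder's inequality $\|XY\|_p\le\|X\|_{p_1}\|Y\|_{p_2}$ holds for all positive exponents with $1/p=1/p_1+1/p_2$. Rotfel'd's inequality states that

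$$
\|X+Y\|_q^q\le\|X\|_q^q+\|Y\|_q^q,\qquad 0<q\le1. \tag{2}
$$

We also use that the operator norm of linear maps between Hilbert spaces is multiplicative under tensor products.

### B. Quantum Entropies

For $\alpha>1$, the sandwiched Rényi divergence [16], [17] is

$$
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha
$$

if $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and $+\infty$ otherwise. We let $D_1$ be the relative entropy. The divergence is nondecreasing in $\alpha$, and it is at most $\log M$ when $\rho\le M\sigma$. For a channel, set

$$
I_\alpha(\mathcal N)=\max_{\varphi_{RA}}\min_{\sigma_B}D_\alpha\big(\mathcal N(\varphi_{RA})\|\varphi_R\otimes\sigma_B\big),\qquad I(\mathcal N)=I_1(\mathcal N).
$$

Up to a unitary on $R$, the output on any pure input is $\varphi_R^{1/2}J_{\mathcal N}\varphi_R^{1/2}$. Hence, for any state $\sigma_B$,

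$$
J_{\mathcal N}\le M\,\mathbb 1\otimes\sigma_B\quad\Longrightarrow\quad I_\alpha(\mathcal N)\le\log M\ \text{ for all }\alpha\ge1. \tag{3}
$$

### C. Reverse Shannon Simulation of Quantum Channels

**Definition 1** (*simulation*). In a simulation of $\mathcal N$ with $M$ messages, Alice and Bob share a state of arbitrary dimension on $A'B'$. Alice measures the input together with $A'$ and sends the outcome $x\in[M]$. Bob applies a channel $\mathcal D_x$ from $B'$ to the output system. The error is $P(\mathcal M,\mathcal N)$, where $\mathcal M$ is the implemented channel.

**Definition 2** (*reliability function*). Let $P^{\rm sim}(\mathcal N,b)$ be the infimum of the error over simulations with at most $2^b$ messages. Then

$$
E^{\rm sim}(\mathcal N,r)=\liminf_{n\to\infty}-\frac1n\log P^{\rm sim}(\mathcal N^{\otimes n},nr).
$$

**Definition 3** (*exact simulation cost*). Let $M_n$ be the least number of messages in a simulation of $\mathcal N^{\otimes n}$ with error zero. Then $C_0(\mathcal N)=\lim_n\frac1n\log M_n$. The limit exists by subadditivity. The cost $C_0^{\rm NS}(\mathcal N)$ is defined in the same way, with quantum non-signalling correlations in place of entanglement.

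By [11, Theorem 2], exact non-signalling simulation with $M$ messages is possible if and only if $J_{\mathcal N}\le M\,\mathbb 1\otimes\sigma_B$ for some state $\sigma_B$.

## III. Controlled State Preparation and Linear Extrapolation

Let $L\ge2$ be an integer and $m\ge2$ a prime power. Let $\Omega\subset\mathbb C^m$ be the union of $m+1$ mutually unbiased bases. For $m=2$ these are the six eigenvectors of the Pauli matrices. The set $\Omega$ is a 2-design [18]: a uniformly random $|\varphi\rangle\in\Omega$ satisfies

$$
\mathbb E\,\varphi=\frac{\mathbb 1}m,\qquad \mathbb E\,\varphi\otimes\varphi=\frac{\mathbb 1+\mathrm{SWAP}}{m(m+1)}. \tag{4}
$$

Put $\mathcal C=\Omega^L$, $A=\mathbb C^L$ and $B=\mathbb C^L\otimes\mathbb C^m$. Each $c=(\varphi_1,\dots,\varphi_L)\in\mathcal C$ defines an isometry $W_c:A\to B$ by $W_c|a\rangle=|a\rangle|\varphi_a\rangle$. Let $C$ be a system with orthonormal basis $\{|c\rangle\}_{c\in\mathcal C}$. From now on, $\mathcal N$ denotes the channel

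$$
\mathcal N(\rho_{CA})=\sum_{c\in\mathcal C}W_c\,\langle c|\rho_{CA}|c\rangle\,W_c^\dagger. \tag{5}
$$

We set

$$
d=Lm,\qquad k=L^2m,\qquad I=\log k,
$$

so that $d=|B|$ and $d^2=km$. Expectations over $c$ are uniform, and independent across channel uses. If $C$ is in the state $|c\rangle$ and $A$ is maximally entangled with $R\cong A$, the output is

$$
|\Psi_c\rangle_{RB}=\frac1{\sqrt L}\sum_a|a\rangle_R\otimes W_c|a\rangle .
$$

**Lemma 4.** *We have $I_\alpha(\mathcal N)=I$ for all $\alpha\ge1$, and $C_0^{\rm NS}(\mathcal N)=I$. In particular, $R_{\rm critical}=I$, and for $r>I$,*

$$
E_l(\mathcal N,r)=\tfrac12(r-I),\qquad E_u(\mathcal N,r)=\infty .
$$

*Proof.* The Choi operator is $\sum_c|c\rangle\langle c|\otimes L\Psi_c\le L\mathbb 1=k\,\mathbb 1\otimes\pi_B$. This gives $I_\alpha(\mathcal N)\le I$ and $C_0^{\rm NS}(\mathcal N)\le I$.

By (4), the output state $\mathbb E\,|c\rangle\langle c|\otimes\Psi_c$ has marginal $\pi_B$ on $B$. Its mutual information between $B$ and the rest is therefore $\log L+\log d=I$. Purifying the input cannot decrease this, so $I_\alpha(\mathcal N)\ge I_1(\mathcal N)\ge I$. Product inputs give $I(\mathcal N^{\otimes n})\ge nI$, and (3) then gives $C_0^{\rm NS}(\mathcal N)\ge I$. ∎

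We now introduce a linear map on the reference that turns $\Psi_c$, on average, into a maximally entangled state. Let $\bar B\cong B$, and let $\Phi$ be the standard maximally entangled state on $\bar BB$. With bars denoting complex conjugation, define $\Gamma_c$ from operators on $R$ to operators on $\bar B$ by

$$
\Gamma_c(X)=m\,\bar W_cX\bar W_c^\dagger-\sum_a\langle a|X|a\rangle\ |a\rangle\langle a|\otimes(\mathbb 1-\bar\varphi_a), \tag{6}
$$

and put $\Xi_c=(\Gamma_c\otimes\mathrm{id}_B)(\Psi_c)$. The map $\Gamma_c$ preserves Hermiticity but is not positive. Its diagonal blocks use the linear inversion formula for 2-designs [19].

Let $\lambda=Lm^2$ and $\nu=2\sqrt m/L$, and define the projections

$$
\Lambda_0=\Phi,\qquad \Lambda_1=\sum_a(|a\rangle\langle a|\otimes\mathbb 1)_{\bar B}\otimes(|a\rangle\langle a|\otimes\mathbb 1)_B .
$$

For $i\in\{0,1\}$ they satisfy

$$
\operatorname{Tr}\Lambda_i=\lambda^i,\qquad \operatorname{Tr}_{\bar B}\Lambda_i=\frac{\lambda^i}{d}\,\mathbb 1_B. \tag{7}
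$$

**Lemma 5.** *The maps $\Gamma_c$ have the following properties.*

*(a) $\mathbb E\,\Gamma_c(\pi_R)=\pi_{\bar B}$. Each $\Gamma_c$ is $m$ times a channel minus $m-1$ times a channel, and $\|\Gamma_c(X)\|_2\le2m\|X\|_2$ for all $X$.*

*(b) $\mathbb E\|\Gamma_c^\dagger(X)\|_2^2\le\frac{m+1}m\|X\|_2^2$ for all $X$.*

*(c) $\Xi_c=\sum_{i,j\in\{0,1\}}Z_c^{ij}$, where $Z_c^{ij}=\Lambda_iZ_c^{ij}\Lambda_j$ and $Z_c^{00}=\Phi$. For $(i,j)\ne(0,0)$ we have $\mathbb E Z_c^{ij}=0$, and every function $y:\mathcal C\to\mathbb C$ satisfies*

$$
\big\|\mathbb E[y(c)Z_c^{ij}]\big\|_2^2\le\frac{\nu^{i+j}}m\,\mathbb E|y(c)|^2. \tag{8}
$$

The proof is a second-moment calculation, given in the Appendix.

Part (c) gives $\mathbb E\,\Xi_c=\Phi$. If Bob's residual system in an exact simulation were independent of $c$, applying $\Gamma_c$ and averaging would produce the equations of a teleportation protocol for $B$. Such a protocol needs $d^2=km$ messages rather than $k$. Inequality (8) says that, for large $L$, dependence on $c$ has only a weak effect on this average.

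## IV. Main Results

Fix $q\in(\frac23,1)$ and set

$$
\gamma=\sqrt2\,m\,L^{-(3q-2)/4},\qquad g=\frac{(1-q)\log m-2\log(1+\gamma)}{1-q/2}. \tag{9}
$$

For every $m$ and $q$ we have $g>0$ once $L$ is large enough. If $q$ is close to $\frac23$ and $L$ is then taken large, $g$ is arbitrarily close to $\frac12\log m$. Example 13 in the Appendix gives explicit values.

The first result is a finite-blocklength converse.

**Theorem 6.** *Let $\mathcal N$ be the channel (5), and let $0\le t\le n$ be integers. If a simulation of $\mathcal N^{\otimes n}$ with $M$ messages has error at most $\frac15(2m-1)^{-t/2}$, then*

$$
\log M\ge nI+tg-3 .
$$

It determines the reliability function up to a constant factor on an interval where the conjectured value is infinite.

**Theorem 7.** *Let $\mathcal N$ be the channel (5), and suppose $g>0$. For $I\le r<I+g$,*

$$
\frac12(r-I)\ \le\ E^{\rm sim}(\mathcal N,r)\ \le\ \frac{\log(2m-1)}{2g}\,(r-I). \tag{10}
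$$

*For every $\eta>0$, there are $m$, $q$ and $L$ for which $g>0$ and the coefficient on the right is at most $1+\eta$.*

Thus the range $0\le s\le1$ in the lower bound of (1) cannot be extended to $0\le s\le s_0$ for any $s_0>2$.

The theorem also shows that no formula involving only $r$ and the numbers $I_\alpha$, $\alpha\ge1$, gives the reliability function of all channels. The noiseless classical channel on $k$ symbols has the same $I_\alpha$ as $\mathcal N$, and its exponent is infinite for $r\ge I$.

Since $P(\mathcal M,\mathcal N)^2\le\|\mathcal M-\mathcal N\|_\diamond$, the exponent of $\mathcal N$ on this interval is finite in diamond norm as well.

**Corollary 8.** *If $g>0$, the channel (5) satisfies*

$$
C_0^{\rm NS}(\mathcal N)=I\ <\ I+g\ \le\ C_0(\mathcal N)\ \le\ I+\log m .
$$

The upper bound is the cost of teleporting $B$. So exact simulation can require almost half of the extra communication that teleportation uses.

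The last result shows that the failure of the conjecture does not depend on the outputs $\Psi_c$ being pure.

**Theorem 9.** *Let $\mathcal N$ be the channel (5), and suppose $g>0$ and $I<r<I+g$. There is $\mu\in(0,1)$ such that every channel $\mathcal N'$ from $CA$ to $B$ with $P(\mathcal N',\mathcal N)\le\mu$ satisfies*

$$
E^{\rm sim}(\mathcal N',r)\le2\log\frac1\mu,\qquad E_u(\mathcal N',r)=\infty .
$$

This neighbourhood contains channels with positive definite Choi operator, such as $\mathcal N$ followed by weak depolarizing noise.

## V. A Quasi-Norm Estimate

### A. A Subadditive Functional

Let $\theta=\frac{1-q}{2q}$. For a state $\omega$ and an arbitrary operator $X$, define

$$
\mathcal Q(X\|\omega)=\|\omega^\theta X\omega^\theta\|_q^q .
$$

For $X\ge0$ this is the trace functional of the sandwiched Rényi divergence of order $q$. We need it for general $X$ because $\Gamma_c$ is not positive.

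**Lemma 10.** *Let $\omega$ be a state.*

*(a) $\mathcal Q(\omega\|\omega)=1$ and $\mathcal Q(X+Y\|\omega)\le\mathcal Q(X\|\omega)+\mathcal Q(Y\|\omega)$.*

*(b) $\mathcal Q(V^\dagger XV\|\omega)=\mathcal Q(X\|V\omega V^\dagger)$ for every isometry $V$.*

*(c) If $X=\Pi X\Pi'$ for projections $\Pi$ and $\Pi'$, then*

$$
\mathcal Q(X\|\omega)\le\big(\operatorname{Tr}\Pi\omega\cdot\operatorname{Tr}\Pi'\omega\big)^{\frac{1-q}2}\|X\|_1^q .
$$

*Proof.* Part (a) follows from $2\theta+1=1/q$ and (2). Part (b) follows from $(V\omega V^\dagger)^\theta=V\omega^\theta V^\dagger$.

For (c), Hölder's inequality gives

$$
\|\omega^\theta X\omega^\theta\|_q\le\|\omega^\theta\Pi\|_{1/\theta}\,\|X\|_1\,\|\Pi'\omega^\theta\|_{1/\theta}.
$$

Let $\{|v\rangle\}$ be an orthonormal eigenbasis of $\Pi\omega^{2\theta}\Pi$ on the range of $\Pi$. Since $1/(2\theta)\ge1$, Jensen's inequality gives

$$
\|\omega^\theta\Pi\|_{1/\theta}^{1/\theta}=\sum_v\langle v|\omega^{2\theta}|v\rangle^{1/(2\theta)}\le\sum_v\langle v|\omega|v\rangle=\operatorname{Tr}\Pi\omega .
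$$

The same holds for $\Pi'$, and $\theta q=(1-q)/2$. ∎

### B. Residual Systems That Depend on the Description

For $e=(e_1,\dots,e_t)\in\mathcal C^t$, the symbols $\Psi_e$, $\Gamma_e$ and $\Xi_e$ denote tensor products over the $t$ sites. If $Y^e$ is an operator-valued function of $e$ and $U\subseteq[t]$, then $Y^e_U$ denotes its average over the coordinates outside $U$.

**Proposition 11.** *Let $\tilde K$ be any system, $\xi$ a state on $B^t\tilde K$, and $\Pi$ a projection on $\tilde K$. Put $w=\operatorname{Tr}\Pi\xi$, and let $\sigma=\Pi\sigma\Pi\ge0$ have trace $w$. Let $Y^e=\sigma^{1/4}\hat Y^e\sigma^{1/4}$ be operators on $\tilde K$, not necessarily Hermitian, such that*

$$
\mathbb E\|\hat Y_U^e\|_2^2\le b\,m^{|U|}\qquad\text{for all }U\subseteq[t]. \tag{11}
$$

*Then*

$$
\mathcal Q\big(\mathbb E[\Xi_e\otimes Y^e]\,\big\|\,\pi_{\bar B^t}\otimes\xi\big)\le\big[(1+\gamma)^2d^{-2(1-q)}\big]^t\,w^{1-q/2}\,b^{q/2}.
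$$

*Proof.* For $\mathbf i,\mathbf j\in\{0,1\}^t$, let $Z_e^{\mathbf{ij}}=\bigotimes_lZ_{e_l}^{i_lj_l}$ and $\Lambda_{\mathbf i}=\bigotimes_l\Lambda_{i_l}$. By Lemma 5(c),

$$
\mathbb E[\Xi_e\otimes Y^e]=\sum_{\mathbf i,\mathbf j}H_{\mathbf{ij}},\qquad H_{\mathbf{ij}}=\mathbb E[Z_e^{\mathbf{ij}}\otimes Y^e].
$$

Fix $\mathbf i$ and $\mathbf j$. Let $h=|\mathbf i|+|\mathbf j|$ be their total Hamming weight, and let $U=\{l:i_l+j_l>0\}$. Outside $U$, each factor of $Z_e^{\mathbf{ij}}$ is the constant $\Phi$. Therefore

$$
H_{\mathbf{ij}}=(\Lambda_{\mathbf i}\otimes\sigma^{1/4})\,\hat H\,(\Lambda_{\mathbf j}\otimes\sigma^{1/4}),\qquad \hat H=\mathbb E[Z_e^{\mathbf{ij}}\otimes\hat Y_U^e].
$$

Inequality (8) bounds the norm of the Hilbert-space map $y\mapsto\mathbb E[y(c)Z_c^{ij}]$. Take the tensor product of these maps over $l\in U$, together with the identity map on operators on $\tilde K$. Since $\|\Phi\|_2=1$, we get

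$$
\|\hat H\|_2^2\le m^{-|U|}\nu^h\,\mathbb E\|\hat Y_U^e\|_2^2\le b\,\nu^h .
$$

Hölder's inequality with exponents $4,2,4$, together with (7), now gives

$$
\|H_{\mathbf{ij}}\|_1\le(\lambda^{|\mathbf i|}w)^{1/4}\,\|\hat H\|_2\,(\lambda^{|\mathbf j|}w)^{1/4}\le\sqrt{wb}\,\big(\lambda^{1/4}\nu^{1/2}\big)^h .
$$

Next, $H_{\mathbf{ij}}=(\Lambda_{\mathbf i}\otimes\Pi)H_{\mathbf{ij}}(\Lambda_{\mathbf j}\otimes\Pi)$, and by (7),

$$
\operatorname{Tr}\big[(\Lambda_{\mathbf i}\otimes\Pi)(\pi_{\bar B^t}\otimes\xi)\big]=w\,\lambda^{|\mathbf i|}d^{-2t}.
$$

Lemma 10(c) yields

$$
\mathcal Q(H_{\mathbf{ij}}\|\pi_{\bar B^t}\otimes\xi)\le d^{-2t(1-q)}\,w^{1-q/2}\,b^{q/2}\,\big(\lambda^{1/2-q/4}\nu^{q/2}\big)^h .
$$

The last base equals $2^{q/2}m^{1-q/4}L^{-(3q-2)/4}$, which is at most $\gamma$. We finish by Lemma 10(a) and $\sum_{\mathbf i,\mathbf j}\gamma^{|\mathbf i|+|\mathbf j|}=(1+\gamma)^{2t}$. ∎

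## VI. Converse Bounds

### A. Constraints Satisfied by Every Protocol

Consider any protocol with $M$ messages, input $C^nA^n$ and output $B^n$. Let $\tau$ be Bob's marginal of the shared state. Dilate his decoders $\mathcal D_x$ to isometries $V_x:B'\to B^nK$, and put $\tau_x=V_x\tau V_x^\dagger$.

Run the protocol on a description $c\in\mathcal C^n$, with $A^n$ maximally entangled with $R^n$. Let $\omega_x^c$ be the subnormalized state of $R^nB'$ when Alice obtains $x$, and put $\rho_x^c=V_x\omega_x^cV_x^\dagger$. Alice's measurement does not change the marginal of $R^nB'$, so

$$
\pi_{R^n}\otimes\tau=\sum_x\omega_x^c=\sum_xV_x^\dagger\rho_x^cV_x,\qquad 0\le\rho_x^c\le\pi_{R^n}\otimes\tau_x. \tag{12}
$$

Let $F\subseteq[n]$ and $t=n-|F|$. Write $c=(e,f)$, where $f$ is the part on $F$ and $e$ is the rest. We identify the sites outside $F$ with $[t]$ and write $R^t,B^t$ for their systems. Define an operator on $R_FB_FK$ by

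$$
G_x^{e,f}=\langle\Psi_e|\rho_x^{(e,f)}|\Psi_e\rangle .
$$

The next lemma limits how strongly it can depend on $e$.

**Lemma 12.** *For all $x$, $e$, $f$ and $U\subseteq[t]$,*

$$
0\le G_{x,U}^{e,f}\le m^{|U|}k^{-t}\ \pi_{R_F}\otimes\operatorname{Tr}_{B^t}\tau_x .
$$

*Proof.* On one site, $\operatorname{Tr}_R[\Psi_c\,\pi_R]=W_cW_c^\dagger/L^2$. So (12) gives

$$
0\le G_x^{e,f}\le\pi_{R_F}\otimes\operatorname{Tr}_{B^t}\Big[\Big(\bigotimes_{l=1}^t\frac{W_{e_l}W_{e_l}^\dagger}{L^2}\Big)\tau_x\Big].
$$

For $l\notin U$, the $l$-th factor averages to $\mathbb 1/k$ by (4). For $l\in U$, it is at most $\mathbb 1/L^2=m\mathbb 1/k$. ∎

We will combine this with the following observation. If $0\le Y\le\kappa\sigma$, then

$$
\|\sigma^{-1/4}Y\sigma^{-1/4}\|_2^2=\operatorname{Tr}\big[Y\,\sigma^{-1/2}Y\sigma^{-1/2}\big]\le\kappa\operatorname{Tr}Y. \tag{13}
$$

### B. Finite-Blocklength Converse and the Reliability Function

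*Proof of Theorem 6.* Let $\varepsilon$ be the error, and write $\Psi_c^\perp=\mathbb 1-\Psi_c$ on $R^nB^n$. The ideal output $\Psi_c$ is pure, so

$$
\sum_x\operatorname{Tr}\Psi_c^\perp\rho_x^c\le\varepsilon^2\qquad\text{for every }c\in\mathcal C^n. \tag{14}
$$

We extrapolate the first $t$ sites, and take $F=\{t+1,\dots,n\}$. Put

$$
\tilde K=R_FB_FK,\qquad \tilde\tau=\pi_{R_F}\otimes\tau,\qquad \xi_x=\pi_{R_F}\otimes\tau_x .
$$

The average of $\operatorname{Tr}\Psi_f\xi_x$ over $f$ is $k^{-(n-t)}$. We can therefore fix $f$ so that the numbers $w_x=\operatorname{Tr}\Psi_f\xi_x$ satisfy

$$
\sum_xw_x\le Mk^{t-n}. \tag{15}
$$

Let $\Pi=\Psi_f\otimes\mathbb 1_K$, and define

$$
Y_x^e=\Pi G_x^{e,f}\Pi,\qquad \sigma_x=\Pi(\operatorname{Tr}_{B^t}\xi_x)\Pi,\qquad p_x=\mathbb E\operatorname{Tr}Y_x^e .
$$

Then $\operatorname{Tr}\sigma_x=w_x$ and $\sum_xp_x\le1$. For $c=(e,f)$ we have $\Psi_c\rho_x^c\Psi_c=\Psi_e\otimes Y_x^e$.

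Apply $\Gamma_e$ to the systems $R^t$ in (12) and average over $e$. By Lemma 5(a),

$$
\pi_{\bar B^t}\otimes\tilde\tau=\sum_xV_x^\dagger\,\mathbb E[\Xi_e\otimes Y_x^e]\,V_x+\Delta, \tag{16}
$$

where

$$
\Delta=\mathbb E\,\Gamma_e\Big(\sum_xV_x^\dagger\big(\rho_x^c\Psi_c^\perp+\Psi_c^\perp\rho_x^c-\Psi_c^\perp\rho_x^c\Psi_c^\perp\big)V_x\Big).
$$

We first bound $\Delta$. By Lemma 5(a) and (14), its third term has trace norm at most $(2m-1)^t\varepsilon^2$. Its second term is the adjoint of the first. The first term is $\mathbb E\,\Gamma_e(X^e)$, where

$$
X^e=\sum_x\omega_x^cO_x^c,\qquad O_x^c=V_x^\dagger\Psi_c^\perp V_x .
$$

Let $T$ have operator norm at most one, and put $T_e=\Gamma_e^\dagger(T)$. Since $0\le O_x^c\le\mathbb 1$, the Cauchy–Schwarz inequality, (12) and (14) give

$$
|\operatorname{Tr}T_eX^e|\le\Big(\sum_x\operatorname{Tr}T_e\omega_x^cT_e^\dagger\Big)^{1/2}\Big(\sum_x\operatorname{Tr}O_x^c\omega_x^cO_x^c\Big)^{1/2}\le\varepsilon\,L^{-t/2}\big\|\Gamma_e^\dagger(T\tilde\tau^{1/2})\big\|_2 .
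$$

The Hilbert-space bound of Lemma 5(b) extends to tensor products, and $\|T\tilde\tau^{1/2}\|_2^2\le d^t$. Hence

$$
\mathbb E|\operatorname{Tr}T_eX^e|\le\varepsilon\Big(\frac{m+1}m\cdot\frac dL\Big)^{t/2}=\varepsilon(m+1)^{t/2}.
$$

As $m+1\le2m-1$, the assumption on $\varepsilon$ gives

$$
\|\Delta\|_1\le2\varepsilon(m+1)^{t/2}+\varepsilon^2(2m-1)^t\le\frac{11}{25}. \tag{17}
$$

We now bound the main terms of (16). Lemma 12 gives $0\le Y_{x,U}^e\le m^{|U|}k^{-t}\sigma_x$. In particular, $Y_x^e$ is supported within the support of $\sigma_x$. By (13), the operators $\hat Y_x^e=\sigma_x^{-1/4}Y_x^e\sigma_x^{-1/4}$ satisfy (11) with $b=p_xk^{-t}$. Set

$$
\beta=(1+\gamma)^2d^{-2(1-q)}k^{-q/2}=2^{-(1-q/2)(I+g)}, \tag{18}
$$

where the second equality uses $d^2=km$ and (9).

Apply $\mathcal Q(\,\cdot\,\|\pi_{\bar B^t}\otimes\tilde\tau)$ to (16). Lemma 10 and Proposition 11 give

$$
1\le\beta^t\sum_xw_x^{1-q/2}p_x^{q/2}+\|\Delta\|_1^q\le\big(M\,2^{-nI-tg}\big)^{1-q/2}+\|\Delta\|_1^q .
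$$

The second step uses Hölder's inequality and (15). By (17) and $q>\frac23$, we have $1-\|\Delta\|_1^q\ge1-(11/25)^{2/3}>2^{-3/2}$. Since $1-q/2>\frac12$, it follows that $\log M-nI-tg\ge-3$. ∎

*Proof of Theorem 7.* The lower bound follows from (1) and Lemma 4. For the upper bound, let

$$
t_n=\Big\lfloor\frac{n(r-I)+3}g\Big\rfloor+1 .
$$

Then $nr<nI+t_ng-3$. Because $r-I<g$, we also have $t_n\le n$ for large $n$. Theorem 6 gives

$$
P^{\rm sim}(\mathcal N^{\otimes n},nr)\ge\tfrac15(2m-1)^{-t_n/2},
$$

and $t_n/n\to(r-I)/g$. This proves (10).

For fixed $m$, the choice of $q$ and $L$ described after (9) brings the coefficient arbitrarily close to $\log(2m-1)/\log m$. This ratio tends to $1$ as $m\to\infty$. ∎

*Proof of Corollary 8.* Lemma 4 gives $C_0^{\rm NS}(\mathcal N)=I$. Theorem 6 with $t=n$ gives $\log M_n\ge n(I+g)-3$. Finally, Alice can apply $\mathcal N$ herself and teleport $B$ with $d^2=km$ messages. ∎

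### C. Stability under Perturbation

A perturbed channel makes a linear number of sites deviate from $\Psi_c$, so its deviations cannot be placed in the error term $\Delta$. We expand over the deviating sites instead.

*Proof of Theorem 9.* Since $J_{\mathcal N'}\le(L+\|J_{\mathcal N'}-J_{\mathcal N}\|_\infty)\mathbb 1$, implication (3) shows that $\sup_{\alpha\ge1}I_\alpha(\mathcal N')<r$ when $\mu$ is small. Hence $E_u(\mathcal N',r)=\infty$. By (18) and $r<I+g$, we can also take $\mu$ so small that

$$
2^{r(1-q/2)}\big[\beta+3(4d^2m^3\mu)^{q/2}\big]<1. \tag{19}
$$

Suppose that a simulation of $\mathcal N'^{\otimes n}$ has $M\le2^{nr}$ messages and error at most $\mu^{2n}$. We show that this is impossible for large $n$.

For $S\subseteq[n]$, define

$$
\Pi_S^c=\bigotimes_{l\in S}(\mathbb 1-\Psi_{c_l})\otimes\bigotimes_{l\notin S}\Psi_{c_l},\qquad p_{x,S}=\mathbb E\operatorname{Tr}\Pi_S^c\rho_x^c .
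$$

The ideal output is a product state, and it gives $\Pi_S^c$ probability at most $\mu^{2|S|}$. Therefore

$$
\sum_xp_{x,S}\le\mu^{2|S|}+\mu^{2n}\le2\mu^{2|S|}. \tag{20}
$$

We have $\sum_S\Pi_S^c=\mathbb 1$. Applying $\Gamma_c$ to all sites in (12) and averaging gives

$$
\pi_{\bar B^n}\otimes\tau=\sum_{x,S,S'}V_x^\dagger H_{x,S,S'}V_x,\qquad H_{x,S,S'}=\mathbb E\,\Gamma_c\big(\Pi_S^c\rho_x^c\Pi_{S'}^c\big). \tag{21}
$$

Fix $x$, $S$ and $S'$, and let $F=S\cup S'$ and $t=n-|F|$. Outside $F$, both projections equal $\Psi_e$. Write $\Pi_S^f$ and $\Pi_{S'}^f$ for their factors on $F$. Then

$$
H_{x,S,S'}=\mathbb E_e[\Xi_e\otimes Y^e],\qquad Y^e=\mathbb E_f\,\Gamma_f\big(\Pi_S^fG_x^{e,f}\Pi_{S'}^f\big),
$$

where $Y^e$ acts on $\tilde K=\bar B_FB_FK$.

We verify (11). Let $\zeta=\operatorname{Tr}_{B^n}\tau_x$. Every positive bipartite operator satisfies $\rho_{XY}\le|X|\,\mathbb 1_X\otimes\rho_Y$. Applying this with $X=B_F$ in Lemma 12 gives

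$$
0\le G_{x,U}^{e,f}\le\kappa_U\,\mathbb 1_{R_FB_F}\otimes\zeta,\qquad \kappa_U=m^{|U|+|F|}k^{-t}.
$$

The same bound holds after compression by $\Pi_S^f$ or $\Pi_{S'}^f$, which commute with $\zeta$.

Put $\hat G=\zeta^{-1/4}G_{x,U}^{e,f}\zeta^{-1/4}\ge0$. Apply Hölder's inequality with exponents $4,4$ to the product $(\Pi_S^f\hat G^{1/2})(\hat G^{1/2}\Pi_{S'}^f)$, and then use (13). This gives

$$
\|\Pi_S^f\hat G\,\Pi_{S'}^f\|_2^2\le\|\Pi_S^f\hat G\,\Pi_S^f\|_2\,\|\Pi_{S'}^f\hat G\,\Pi_{S'}^f\|_2\le\kappa_U\Big(\operatorname{Tr}\Pi_S^fG_{x,U}^{e,f}\cdot\operatorname{Tr}\Pi_{S'}^fG_{x,U}^{e,f}\Big)^{1/2}.
$$

By Cauchy–Schwarz, the average of the right side over $e$ and $f$ is at most $\kappa_U\sqrt{p_{x,S}\,p_{x,S'}}$.

Take $\sigma=\pi_{\bar B_FB_F}\otimes\zeta$, so that $\hat Y^e=d^{|F|}\zeta^{-1/4}Y^e\zeta^{-1/4}$. By Lemma 5(a), $\Gamma_f$ increases the 2-norm by at most a factor $(2m)^{|F|}$. Convexity of $\|\cdot\|_2^2$ now shows that (11) holds with

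$$
b=(4d^2m^3)^{|F|}\,k^{-t}\sqrt{p_{x,S}\,p_{x,S'}} .
$$

Proposition 11, with $\xi=\pi_{\bar B_F}\otimes\tau_x$, $\Pi=\mathbb 1$ and $w=1$, gives

$$
\mathcal Q(H_{x,S,S'}\|\pi_{\bar B^n}\otimes\tau_x)\le\beta^{\,n-|F|}(4d^2m^3)^{q|F|/2}(p_{x,S}\,p_{x,S'})^{q/4}.
$$

By Hölder's inequality, (20) and $|S|+|S'|\ge|F|$,

$$
\sum_x(p_{x,S}\,p_{x,S'})^{q/4}\le\sqrt2\,M^{1-q/2}\mu^{q|F|/2}.
$$

Each $F$ arises from $3^{|F|}$ pairs $(S,S')$. Applying Lemma 10 to (21), we obtain

$$
1\le\sqrt2\,M^{1-q/2}\big[\beta+3(4d^2m^3\mu)^{q/2}\big]^n .
$$

For large $n$ this contradicts (19). Hence $P^{\rm sim}(\mathcal N'^{\otimes n},nr)\ge\mu^{2n}$ for all large $n$. ∎

## VII. Conclusion and Discussion

The sandwiched Rényi converse is not the reliability function of every quantum channel. For controlled state preparation with a large control system, the converse is infinite above the critical rate, while the true exponent starts from zero and grows linearly. The difference survives small perturbations of the channel. It also separates entanglement from non-signalling correlations in the asymptotic cost of exact simulation, although the two agree in the regimes studied in [8] and [9].

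The proof indicates why classical-quantum channels behave differently. Rejection sampling leaves Bob with rejected samples that depend on the input, and this dependence keeps his total state fixed. In our examples, Bob's residual system in an exact simulation may depend on the description $c$ but not on the quantum input. By (8), that freedom is too weak when the description acts independently on many coherent branches.

Three questions remain open. First, let $s^*$ be the supremum of the values $s$ for which $\frac s2(r-I_{1+s})$ is an achievable exponent for all channels and rates. Li and Yao proved $s^*\ge1$, and Theorem 7 gives $s^*\le2$. We do not know where $s^*$ lies in this interval. Second, Corollary 8 leaves open whether teleportation is asymptotically optimal for exact simulation as $L\to\infty$. Third, our examples have large dimension, and the method does not decide whether the converse is tight for qubit channels.

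## Appendix

*Proof of Lemma 5.* (a) By (4),

$$
\mathbb E\,\Gamma_c(\pi_R)=\frac1L\sum_a|a\rangle\langle a|\otimes\mathbb E\big[(m+1)\bar\varphi_a-\mathbb 1\big]=\pi_{\bar B}.
$$

The first term of (6) is $m$ times an isometric channel. The second is $m-1$ times a measure-and-prepare channel. They increase the 2-norm by at most the factors $m$ and $\sqrt{m-1}$, respectively.

(b) Write $X=\sum_{a,a'}|a\rangle\langle a'|\otimes X_{aa'}$. For $a\ne a'$, the $(a,a')$ entry of $\Gamma_c^\dagger(X)$ is $m\langle\bar\varphi_a|X_{aa'}|\bar\varphi_{a'}\rangle$. By independence, its second moment is $\|X_{aa'}\|_2^2$. The $(a,a)$ entry is $(m+1)\operatorname{Tr}X_{aa}\bar\varphi_a-\operatorname{Tr}X_{aa}$. By (4), its second moment is

$$
\frac{m+1}m\|X_{aa}\|_2^2-\frac1m|\operatorname{Tr}X_{aa}|^2 .
$$

Summing over all entries proves (b).

(c) Both $\Xi_c$ and $\Phi$ are supported on the range of $\Lambda_1$. Identify this range with $\mathbb C^L\otimes(\mathbb C^m\otimes\mathbb C^m)$ through $|a,z\rangle_{\bar B}|a,z'\rangle_B\mapsto|a\rangle|z,z'\rangle$. Define

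$$
|\chi\rangle=\frac1{\sqrt m}\sum_z|z,z\rangle,\qquad |u_a\rangle=\sqrt m\,|\bar\varphi_a\rangle|\varphi_a\rangle-|\chi\rangle,\qquad \Theta_a=(\mathbb 1-\bar\varphi_a)\otimes\varphi_a .
$$

Then $\langle\chi|u_a\rangle=0$ and $\langle u_a|u_a\rangle=m-1$, and $\Theta_a$ is a projection of rank $m-1$.

The partial transpose of (4) reads $\mathbb E\,\bar\varphi\otimes\varphi=(\mathbb 1+m\chi)/(m(m+1))$. Together with $\mathbb E\,\varphi=\mathbb 1/m$, it gives

$$
\mathbb E|u_a\rangle=0,\qquad \mathbb E|u_a\rangle\langle u_a|=\mathbb E\,\Theta_a=\frac{\mathbb 1-\chi}{m+1}. \tag{22}
$$

Let $|u\rangle=L^{-1/2}\sum_a|a\rangle|u_a\rangle$, and note that $|\Phi\rangle=L^{-1/2}\sum_a|a\rangle|\chi\rangle$. By (6),

$$
\Xi_c=\big(|\Phi\rangle+|u\rangle\big)\big(\langle\Phi|+\langle u|\big)-\frac1L\sum_a|a\rangle\langle a|\otimes\Theta_a .
$$

We therefore set

$$
Z_c^{10}=|u\rangle\langle\Phi|,\qquad Z_c^{01}=|\Phi\rangle\langle u|,\qquad Z_c^{11}=|u\rangle\langle u|-\frac1L\sum_a|a\rangle\langle a|\otimes\Theta_a .
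$$

These have the required supports. They have mean zero by (22) and the independence of the $\varphi_a$.

By Hilbert-space duality and Cauchy–Schwarz, (8) follows once we show, for every operator $X$ on the range of $\Lambda_1$, that

$$
\mathbb E|\operatorname{Tr}XZ_c^{ij}|^2\le\frac{\nu^{i+j}}m\|X\|_2^2. \tag{23}
$$

For $i+j=1$, this holds because $\mathbb E|u\rangle\langle u|\le\mathbb 1/(L(m+1))$ and $1/(L(m+1))\le\nu/m$.

For $i=j=1$, write $X$ in blocks $X_{aa'}$ acting on $\mathbb C^m\otimes\mathbb C^m$. Then

$$
L\operatorname{Tr}XZ_c^{11}=\sum_{a<a'}\big(\langle u_a|X_{aa'}|u_{a'}\rangle+\langle u_{a'}|X_{a'a}|u_a\rangle\big)+\sum_a\big(\langle u_a|X_{aa}|u_a\rangle-\operatorname{Tr}X_{aa}\Theta_a\big).
$$

Each bracket depends on a different set of the independent variables $\varphi_a$, and it vanishes when averaged over any one variable of its set. The brackets are therefore mutually orthogonal.

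By (22), the bracket indexed by $a<a'$ has second moment at most $2(\|X_{aa'}\|_2^2+\|X_{a'a}\|_2^2)/(m+1)^2$. By Cauchy–Schwarz and (22), the bracket indexed by $a$ has second moment at most

$$
2(m-1)\Big(\mathbb E\big\|X_{aa}|u_a\rangle\big\|^2+\mathbb E\|X_{aa}\Theta_a\|_2^2\Big)\le4\|X_{aa}\|_2^2 .
$$

Summing gives $\mathbb E|\operatorname{Tr}XZ_c^{11}|^2\le4\|X\|_2^2/L^2$. Since $\nu^2/m=4/L^2$, this is (23). ∎

**Example 13.** Let $m=2$, $L=2^{40}$ and $q=9/10$. The channel prepares one of the six Pauli eigenstates, controlled by a register of 40 qubits. Here $I=81$ and $\gamma=2^{-11/2}$, so $2\log(1+\gamma)<0.064$ and $g>1/16$.

Non-signalling correlations simulate each use exactly with 81 bits, and teleportation does so with 82 bits. With entanglement, the exact simulation cost exceeds $81+\frac1{16}$ bits per use, and

$$
\tfrac12(r-81)\le E^{\rm sim}(\mathcal N,r)\le13\,(r-81)\qquad\text{for }81\le r\le81+\tfrac1{16}.
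$$
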